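# Efficient Estimation in the Marginalized Frailty-Based Illness-Death Model with Vanishing Risk Sets and Delayed Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobanks recruit middle-aged volunteers, some of whom already have the disease under study. For such data, Gorfine et al. (2019) introduced a marginalized frailty-based illness-death model. They stated asymptotic normality of a pseudo-likelihood estimator for cohorts without delayed entry. We construct estimators that attain the semiparametric efficiency bound, with or without delayed entry. They cover the regression coefficients, the frailty parameter and the cumulative baseline hazards at given ages. No life table is needed, onset may precede the minimal recruitment age, and the baseline hazards need only be bounded. The main difficulty is that the risk sets vanish at young ages. This matters even without delayed entry, where we show that an explicit integral decides whether the cumulative hazard of death after disease can be estimated uniformly at the root-$n$ rate. For gamma frailty, we derive identifiability and finiteness of the information bounds from elementary conditions.

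## 1 Introduction

Participants in the UK Biobank joined between the ages of 40 and 69. Those diagnosed before joining are prevalent cases, and those diagnosed afterwards are incident cases. Nobody who died before 40 is observed. An analysis of age at onset and age at death must allow for this sampling scheme and for dependence between the two ages.

Gorfine et al. (2019) describe the dependence by a shared frailty, keeping Cox models for the marginal hazards of leaving the healthy state. Their Theorem 1, given with a sketch of proof, concerns cohorts without delayed entry. It asserts asymptotic normality of their estimators and a uniform root-$n$ rate for the three cumulative baseline hazards. It does not address efficiency. Their delayed-entry procedure has no accompanying theorem. It conditions on the onset ages of prevalent cases, imports a life table, and neglects onset before the minimal recruitment age.

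The argument for their theorem follows Zucker et al. (2008), who studied clustered data with risk sets bounded away from zero. The likelihood theory of Murphy (1995), Parner (1998) and Kosorok et al. (2004) also uses such a bound. In an illness-death model the bound fails, since the diseased state starts empty. Lee et al. (2021) fitted a conditional frailty model of the type of Xu et al. (2010) to left-truncated data. Keret and Gorfine (2023) used prevalent onset ages through a pairwise pseudo-likelihood, and proved asymptotic normality for the onset coefficients in a Cox model without frailty. Zucker and Gorfine (2026) used all prevalent cases to estimate cumulative incidence, without covariates and conditionally on survival to the minimal recruitment age. We know of no efficiency theorem for the marginalized frailty model, and of no limit theorem for it under delayed entry.

This work makes three contributions. (i) We obtain efficient estimators, with consistent variance estimators, both without delayed entry (Theorem 1) and with it (Theorem 3). The latter bound accounts for the information in prevalent onset ages. (ii) We show that the uniform rate asserted by Gorfine et al. requires an additional condition, and determine that condition (Theorem 2). (iii) We verify our identifiability and information assumptions for gamma frailty (Theorem 4).

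Several tools are borrowed. Choosing weights by minimizing variance while controlling worst-case bias follows Athey et al. (2018) and Hirshberg and Wager (2021). Sample splitting is used as in Klaassen (1987). Our weights form a variation-norm class like that of van der Laan (2017). The prevalence-odds identity in Section 3 is classical (Keiding, 1991), and the integral in Theorem 2 is an analogue of the condition of Woodroofe (1985) for truncated data. The new technical step is to construct weights of low complexity that remove the first-order bias exactly and approach the efficient weight, although the risk sets vanish.

Sections 2 and 3 treat data without and with delayed entry. Section 4 considers gamma frailty, and Section 5 discusses limitations. The assumptions and all proofs are in the Supplementary Material.

## 2 Methods: follow-up from the time origin

### 2.1 Model

Number the transitions healthy→diseased, healthy→dead and diseased→dead by $k=1,2,3$. Let $T_1$ and $T_2$ be the ages at onset and death, with $T_1=\infty$ if death comes first, and let $Z$ be the covariate vector. Transition $k$ has coefficients $\gamma_k$, baseline hazard $h_k$ and cumulative baseline hazard $H_k$. Write $e_k=\exp(\gamma_k^Tz)$.

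The frailty $\omega>0$ has mean one and Laplace transform $\phi=\phi_\theta$. Let $\psi$ and $\xi$ be the inverse functions of $\phi$ and $-\phi'$, and put
$$A(t|z)=\psi[\exp\{-H_1(t)e_1-H_2(t)e_2\}],\qquad A_3(t|z)=\xi[\exp\{-H_3(t)e_3\}].$$
Given $(Z,\omega)$, a healthy subject leaves that state with hazard $\omega\,\partial_tA$, divided between transitions 1 and 2 in the ratio $h_1e_1:h_2e_2$. A diseased subject dies with hazard $\omega\,\partial_tA_3$. These are the conditional hazards in Lemma 1 of Gorfine et al. (2019).

Let $m=-\phi''/\phi'$ and $s(t,v|z)=A(v|z)+A_3(t|z)-A_3(v|z)$.

**Lemma 1.** *Given $Z=z$, the probability of being healthy at age $t$ is $p_0(t|z)=\exp\{-H_1(t)e_1-H_2(t)e_2\}$. The probability of onset in $dv$ and survival to age $t\ge v$ is $p(t,v|z)\,dH_1(v)$, where*
$$p(t,v|z)=e_1\,p_0(v|z)\,\phi'\{s(t,v|z)\}/\phi'\{A(v|z)\}.$$
*The hazards given the observed history are $h_k(t)e^{g_k(t)}$, where*
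$$e^{g_1}=e_1,\qquad e^{g_2}=e_2,\qquad e^{g_3(t)}=e_3\,\frac{m\{s(t,T_1|z)\}}{m\{A_3(t|z)\}}.\tag{1}$$

Thus the marginal hazard of transition 3 generally depends on the onset age. It equals $h_3e_3$ for onset at age zero. We work with (1), which gives the likelihood that Gorfine et al. use.

### 2.2 Estimation procedure

Let $\mu=(\gamma_1,\gamma_2,\gamma_3,\theta)$, $H=(H_1,H_2,H_3)$ and $\eta=(\mu,H)$. A superscript $o$ marks true values. The parameter set $\mathcal E$ consists of $\mu$ in a compact set $\Theta$ and hazards $0\le h_k\le L$ on $[0,\tau]$.

With censoring age $C\le\tau$, put $V=T_1\wedge T_2\wedge C$ and $W=T_2\wedge C$. Let $N_k$ count the observed transitions of type $k$, and define
$$Y_1(t)=Y_2(t)=I(t\le V),\qquad Y_3(t)=I(T_1<t\le W),$$
$$y_k=EY_k,\qquad t_*=\inf\{t:y_3(t)>0\}.$$
Since $y_3$ has the order of $H_1^o$, the following integral is decisive:
$$J=\int_0^\tau\frac{dH_3^o(t)}{H_1^o(t)}\qquad(1/0=\infty).$$
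We speak of **Setting A** when $J<\infty$ and of **Setting B** when $J=\infty$. Constant positive hazards belong to Setting B.

A *weight* is a triple $w$ of functions $w_k(t,X_k,Z)$. Here $X_3=T_1$, and $X_1=X_2=R$ is the recruitment age, which is zero in this section. Define the residual
$$\Psi(\eta,w)=\sum_{k=1}^3\int_0^\tau w_k\{e^{-g_k(t;\eta)}dN_k(t)-Y_k(t)\,dH_k(t)\}.\tag{2}$$
It has mean zero at $\eta^o$. A *box* is a product of intervals. Let $\mathcal W(M)$ consist of the weights whose components are signed mixtures of box indicators, with total absolute mass at most $M$.

Split the $n$ subjects into two halves. Let $P_n$ average over the first half, and put $\ell=\log n$ and $\hat y_k=P_nY_k$. In Setting A we also use
$$D_{nk}(\eta,t)=\int_0^t\frac{P_n\{e^{-g_k(u;\eta)}dN_k(u)\}}{\hat y_k(u)}-H_k(t),\qquad \hat\iota=(0,0,1/\hat y_3).$$
Reciprocals of empty risk sets are taken to be zero. Let $\chi(\eta)$ be a coordinate of $\mu$, or $H_k(t)$ for some $t>t_*$. It is estimated as follows.

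**Step 1.** Let $\mathcal C$ be the set of $\eta\in\mathcal E$ such that, for all $w\in\mathcal W(1)$,
$$|P_n\Psi(\eta,w)|\le n^{-1/2}\ell,\tag{3}$$
$$|P_n\Psi(\eta,w)|\le n^{-1/2}\ell^{-4}\quad\text{if}\quad P_n\sum_k\int w_k^2\,dN_k\le n^{-1/4}.\tag{4}$$
In Setting A require also $\sup_{k,t}|D_{nk}(\eta,t)|\le n^{-1/2}\ell$. Choose any $\bar\eta\in\mathcal C$, and put
$$\hat\sigma^2(w)=P_n\Big\{\sum_k\int w_k^2e^{-2g_k(t;\bar\eta)}dN_k+\Big(\int_0^Rw_1Y_1\,d\bar H_1\Big)^2\Big\}.\tag{5}$$

**Step 2.** Put
$$U_n(\eta,w,\lambda)=\chi(\eta)+P_n\Psi(\eta,w)+\lambda D_{n3}(\eta,\tau),$$
with $\lambda=0$ outside Setting A. Consider the pairs $w\in\mathcal W(\ell^2)$, $|\lambda|\le\ell^2$ for which $U_n(\cdot,w,\lambda)$ varies by at most $n^{-1/2}/\ell$ over $\mathcal C$. Among them choose $(\hat w,\hat\lambda)$ to minimize $\hat\sigma^2(w+\lambda\hat\iota)$, to within $1/n$.

**Step 3.** Evaluate $U_n(\bar\eta,\hat w,\hat\lambda)$ using the second half of the sample.

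**Step 4.** Exchange the halves, and let $\hat\chi$ be the average of the two results.

Selections are taken to be measurable, and an arbitrary value is returned if a constraint set is empty. A vector $\chi$ is estimated coordinate by coordinate. Its covariance estimator $\hat\Sigma$ is obtained by applying the bilinear form associated with (5) to the selected weights $\hat w+\hat\lambda\hat\iota$.

The assumptions are listed in Section S2. Assumptions 1–3 concern sampling, boundedness and smoothness of $\phi$. Assumption 4 is identifiability. Assumption 5 says that the information bounds are finite.

**Theorem 1.** *Let Assumptions 1–5 hold, in Setting A or B. Let $\chi$ consist of $\mu$ and the values of $H$ at finitely many ages in $(t_*,\tau]$. Then*
$$\sqrt n\,(\hat\chi-\chi^o)=n^{-1/2}\sum_{i=1}^n\mathrm{IF}_i+o_p(1),$$
*where $\mathrm{IF}$ is the efficient influence function. Hence $\hat\chi$ is regular and asymptotically normal, and its asymptotic covariance $\Sigma$ is the semiparametric efficiency bound. Moreover, $\hat\Sigma\to\Sigma$ in probability.*

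### 2.3 Estimating the entire cumulative hazards

In Setting A, define $\tilde H$ from the whole sample by
$$\tilde H_k(t)=\int_0^t\frac{\sum_i\exp\{-g_{ki}(u;\hat\mu,\tilde H\wedge L\tau)\}\,dN_{ki}(u)}{\sum_iY_{ki}(u)}.\tag{6}$$
Here $g_3(u)$ is evaluated with $H_3(u-)$ in place of $H_3(u)$. This is a forward recursion, like that of Zucker et al. (2008).

**Theorem 2.** *(a) Suppose that $J<\infty$, Assumptions 1–5 hold, and $\mu^o$ is interior to $\Theta$. Then $\sqrt n(\hat\mu-\mu^o,\tilde H-H^o)$ converges weakly to a mean-zero Gaussian process, in the uniform norm on $[0,\tau]$.*

*(b) Suppose that $J=\infty$ and Assumptions 1–3 hold. For every $M>0$ there is a bounded function $b$ with the following property. If $\eta_n$ is obtained from $\eta^o$ by multiplying $h_3^o$ by $1+n^{-1/2}b$, then every sequence of estimators $\check H_3$ satisfies*
$$\liminf_n\max_{\eta\in\{\eta^o,\eta_n\}}{\Pr}_\eta\Big\{\sqrt n\sup_t|\check H_3(t)-H_3(t)|>M\Big\}\ge\frac13.$$

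For the estimator of Gorfine et al., failure can be seen at a single distribution. Take $h_1^o(t)=t$ and $h_3^o(t)=1$. A death after disease occurs before age $t$ with probability $O(t^3)$. With probability tending to one, the sample therefore contains none before age $n^{-2/5}$. Their estimator of $H_3$ is then zero at that age, so its uniform error is at least $n^{-2/5}$.

## 3 Methods: delayed entry with prevalent cases

### 3.1 Data

In **Setting C**, the recruitment age $R$ has a continuous distribution whose support begins at $c_L>0$. A subject is sampled only if $T_2>R$, and the onset age of a prevalent case is recorded. The law of $(Z,R,C)$ is unknown. All three hazards may be positive before $c_L$.

### 3.2 Adjusted residuals

Let $N_1$ count every recorded onset, including those before recruitment, and put
$$Y_1(t)=I(R<V,\ t\le V),\qquad Y_2(t)=I(R<t\le V),\qquad Y_3(t)=I(R\vee T_1<t\le W).$$
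Define $y_k$ and $t_*$ as before. Keep (1), except that
$$e^{g_1(t)}=p(R,t|Z)/p_0(R|Z)\qquad\text{for }t\le R.\tag{7}$$
Given $(R,Z)$, the quantity $e^{g_1(t)}dH_1(t)$ is the odds of entering with onset in $dt$ against entering healthy. The residual (2) therefore still has mean zero. Steps 1–4 are applied as in Setting B.

One more condition is needed. Assumption 6 says that the three cumulative hazards at an early onset age have distinguishable effects on the odds (7).

**Theorem 3.** *In Setting C, under Assumptions 1–6, all conclusions of Theorem 1 hold. The bound is that of the model in which the law of $(Z,R,C)$ is unspecified and the onset ages of prevalent cases are part of the data.*

The quantities $H_k(t)$ in Theorem 3 are accumulated from age zero. They include the ages below $c_L$, at which no death is observed.

## 4 Analysis of the Gamma Frailty Model

**Theorem 4.** *Let $\phi(s)=(1+\theta s)^{-1/\theta}$, and let Assumptions 1 and 2 hold. Suppose that:*

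*(i) $\theta^o>0$, and $\gamma_1^o,\gamma_2^o,\gamma_3^o$ are distinct and nonzero;*

*(ii) the support of $Z$ contains an open ball on which $\Pr\{(R,C)\in\cdot\,|Z=z\}\ge c\Pr\{(R,C)\in\cdot\}$ for some $c>0$;*

*(iii) disease-free deaths, deaths of incident cases and, in Setting C, prevalent cases are each observed with positive probability.*

*Then Assumptions 3–5 hold, and so does Assumption 6 in Setting C.*

The inequality in (ii) holds, for example, if $(R,C)$ is independent of $Z$. The covariate distribution and parameter values in the simulations of Gorfine et al. with $\theta>0$ meet these conditions.

## 5 Discussion

The marginalized frailty model admits efficient estimation under the sampling scheme for which it was proposed. Vanishing risk sets can prevent uniform root-$n$ estimation of a cumulative hazard. Even then, its value at each fixed age above $t_*$, and all the Euclidean parameters, can be estimated efficiently under the stated assumptions.

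The results are asymptotic. Steps 1 and 2 are optimization problems over function classes, and we have not studied their computation or finite-sample behavior. Without delayed entry, the analyst must specify whether Setting A or B applies. In Settings B and C we treat finitely many ages. Mortality before $c_L$ is learned through the assumed model, so a comparison with life tables remains a useful check.

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Statist. Soc. B* 80, 597–623.

Gorfine, M., Keret, N., Ben Arie, A., Zucker, D. and Hsu, L. (2019). Marginalized frailty-based illness-death model: application to the UK-Biobank survival data. arXiv:1906.03187. Published in *J. Am. Statist. Assoc.* 116 (2021), 1155–1167. Our comments refer to the 2019 version.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

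Keiding, N. (1991). Age-specific incidence and prevalence: a statistical perspective. *J. R. Statist. Soc. A* 154, 371–396.

Keret, N. and Gorfine, M. (2023). Unlocking retrospective prevalent information in EHRs: a pairwise pseudolikelihood approach. arXiv:2309.01128.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* 15, 1548–1562.

Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. *Ann. Statist.* 32, 1448–1491.

Lee, C., Gilsanz, P. and Haneuse, S. (2021). Fitting a shared frailty illness-death model to left-truncated semi-competing risks data to examine the impact of education level on incident dementia. *BMC Med. Res. Methodol.* 21, 18.

Murphy, S. A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* 23, 182–198.

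Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. *Ann. Statist.* 26, 183–214.

van der Laan, M. J. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.* 13(2).

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Statist.* 5, 192–203.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* 13, 163–177.

Xu, J., Kalbfleisch, J. D. and Tai, B. (2010). Statistical analysis of illness-death processes and semicompeting risks data. *Biometrics* 66, 716–725.

Yang, C.-C. and Yi, H.-X. (2003). *Uniqueness Theory of Meromorphic Functions*. Kluwer.

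Zucker, D. M. and Gorfine, M. (2026). Efficient cumulative incidence estimation in biobank studies using all prevalent and incident events. arXiv:2606.19041.

Zucker, D. M., Gorfine, M. and Hsu, L. (2008). Pseudo-full likelihood estimation for prospective survival analysis with a general semiparametric shared frailty model: asymptotic theory. *J. Statist. Plann. Inference* 138, 1998–2016.

# Supplementary Material

## S1 Proof of Lemma 1

Averaging over $\omega$, the probability of no transition by age $t$ is $\phi\{A(t|z)\}=p_0(t|z)$. The ratio of the two exit hazards does not involve $\omega$, so their marginal values are $h_1e_1$ and $h_2e_2$.

Conditioning on onset at $v$ tilts the frailty distribution by $\omega e^{-\omega A(v|z)}$. Survival to age $t$ then has probability $\phi'\{s(t,v|z)\}/\phi'\{A(v|z)\}$, with hazard $m\{s(t,v|z)\}\partial_tA_3$. Finally, differentiating $-\log\{-\phi'(A_3)\}=H_3e_3$ gives $\partial_tA_3=h_3e_3/m(A_3)$. ∎

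## S2 Assumptions and the efficient influence function

We treat the three settings together, with $R=c_L=0$ in Settings A and B. From now on, $H_k$, $h_k$ and $g_k$ denote true values unless another parameter is indicated. The symbols $P$ and $E$ denote expectation for a sampled subject. We write $\lesssim$ for inequality up to a constant, and $c$ for a positive constant that may change.

1. Subjects are sampled independently from the population conditional on $T_2>R$. In the population, $Z$ is bounded, $\omega$ is independent of $Z$, and $(R,C)$ is independent of $(T_1,T_2,\omega)$ given $Z$. Also $R<C\le\tau$, $H_1(\tau)>0$, and $\Pr(C\ge t\mid R<t)$ is bounded away from zero on $(c_L,\tau]$.
2. The set $\Theta$ is compact and convex, has nonempty interior and contains $\mu^o$. The true hazards satisfy $\sup h_k<L$.
3. The function $\phi_\theta(s)$ is four times continuously differentiable in $(\theta,s)$ for $s\ge0$.

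Let $F(t)=\Pr(R<t)$ in the population. Let $\bar y_k(t)$ be the probability that $Y_k(u)=1$ for some $u\le t$. The functions $p_0$ and $p$ are bounded above and away from zero, so on $(0,\tau]$,
$$y_1\asymp1,\qquad y_2\asymp F,\qquad y_3\asymp FH_1,\qquad\bar y_k\asymp y_k.\tag{S1}$$

Put $Q_k(f)=E\int fY_k\,dH_k$ for functions $f(t,X_k,Z)$. By Lemma 1 and (7), $E\int f\,dN_k=Q_k(fe^{g_k})$. After age $R$, the terms of $\Psi(\eta^o,w)$ are orthogonal martingale integrals. Before $R$, its two terms are supported on disjoint events. Hence
$$\|w\|^2:=P\Psi(\eta^o,w)^2=\sum_kQ_k(w_k^2e^{-g_k})+P\Big(\int_0^Rw_1Y_1\,dH_1\Big)^2\asymp\sum_kQ_k(w_k^2).\tag{S2}$$
We write $\langle\cdot,\cdot\rangle$ for the corresponding inner product.

A *direction* is a pair $\delta=(a,B)$, where $a$ is a change in $\mu$ and $B$ is a Lipschitz change in $H$ with $B(0)=0$. Let $G_k\delta$ be the derivative of $g_k$ in this direction. Define
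$$K_k^w(t)=E\{w_kY_k(t)\},\qquad \mathcal L_w(\delta)=\int K^w\cdot dB+\sum_kQ_k(w_kG_k\delta).$$

Call $\delta$ *admissible* if $dB_k=b_k\,dH_k$ on $\{y_k>0\}$, with $b_k$ bounded. In Setting A require also $B_3=0$ on $[0,t_*]$, which preserves $J<\infty$. Let $\mathcal K$ consist of the admissible $\delta$ such that $\mu^o+\epsilon a\in\Theta$ for small $\epsilon>0$ and each $B_k$ is nondecreasing on $\{y_k=0\}$. This convex cone spans the admissible directions.

For $\delta\in\mathcal K$, follow the path $\eta^o+\epsilon\delta$ while holding the sampled law of $(Z,R,C)$ fixed. This is possible because its population law is unspecified. The likelihood is the product of the entry term
$$\{h_1(T_1)e^{g_1(T_1)}\}^{I(T_1\le R)}\Big/\Big(1+\int_0^Re^{g_1}dH_1\Big)$$
and the counting-process likelihood after age $R$. The likelihood ratio is $1+\epsilon\Psi(\eta^o,S\delta)+O(\epsilon^2)$ uniformly, where
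$$(S\delta)_k=e^{g_k}\{b_k+G_k\delta-I(k=1,t\le R)\,\bar s\},\qquad \bar s=E\Big\{\int_0^R(b_1+G_1\delta)\,dN_1\Big|R,Z\Big\}.$$
The orthogonality used for (S2) gives, for admissible $\delta$,
$$\langle w,S\delta\rangle=\mathcal L_w(\delta),\qquad\|S\delta\|^2\gtrsim\sum_kQ_k\{I(t>R)(b_k+G_k\delta)^2\}.\tag{S3}$$

For $t\le R$, let $\partial_1g_1$ and $\partial_2g_1$ be the gradients of (7) with respect to $H(t)$ and $H(R)$. Let $\partial_1g_3$ and $\partial_2g_3$ be the derivatives of $g_3$ with respect to $H(T_1)$ and $H_3(t)$. Put $\mathcal I=\operatorname{supp}(dH_1)\cup[t_*,\tau]$. The remaining assumptions are as follows.

4. Suppose $\eta\in\mathcal E$ gives the same functions $Y_kh_ke^{g_k}$ as $\eta^o$, almost everywhere. In Setting A suppose also that its $H_3$ vanishes at $t_*$. Then its $\mu$ equals $\mu^o$, and its $H$ equals $H^o$ on $\mathcal I$.
5. For each $t\in(t_*,\tau]$ there is $M_t<\infty$ such that $|a|+|B(t)|\le M_t\|S\delta\|$ for all admissible $\delta$.
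6. (Setting C.) The event $\{t_*<R<V\}$ has positive probability. Given this event, $\partial_1g_1(v)$ has a nonsingular covariance matrix for each $v\in[0,t_*]$.

Each target $\chi$ is linear in $\eta$. By Assumption 5 and the Riesz theorem, the closure of $\{S\delta\}$ contains a unique $w^*$ with
$$\langle w^*,S\delta\rangle=\chi(\delta)\quad\text{for all admissible }\delta.\tag{S4}$$
The variable $\Psi(\eta^o,w^*)$ has mean zero given $(Z,R,C)$, so it is orthogonal to the scores for their law. It is therefore the efficient influence function.

When the tangent set is a convex cone, the limit law of every regular estimator has the efficient normal law as a convolution factor. An asymptotically linear estimator with the efficient influence function is regular and attains this law (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). For Theorems 1 and 3 it thus remains to prove the expansion and the consistency of $\hat\Sigma$.

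We shall use the following quantities:
$$d(\delta)^2=|a|^2+\int|B|^2(dH_1+H_1dF)+\int B_3^2y_3\,dH_3,$$
$$|\delta|_{\mathcal I}=|a|+\sup_{\mathcal I}|B|,\qquad|\delta|_\infty=|a|+\sup_{[0,\tau]}|B|.$$
Each $g_k$ is a $C^2$ function of its arguments on a compact convex set. Under $Q_k$, it involves $H$ only at ages in $\mathcal I$. For $\eta=\eta^o+\delta\in\mathcal E$, Taylor's theorem therefore gives
$$|P\Psi(\eta,w)+\mathcal L_w(\delta)|\lesssim\min\{\|w\|_\infty d(\delta)^2,\ \|w\|\,d(\delta)\,|\delta|_{\mathcal I}\}.\tag{S5}$$

In Setting A, put $\iota=(0,0,1/y_3)$, which has finite norm. We adopt the convention $K^\iota=(0,0,1)^T$ on all of $[0,\tau]$, which preserves (S3). Define
$$D_k(\eta,t)=\int_0^t\frac{E[Y_k\{e^{g_k-g_k(\eta)}-1\}]}{y_k}\,dH_k-B_k(t).$$
Then
$$D_3(\eta,\tau)=-\mathcal L_\iota(\delta)+O(|\delta|_\infty^2).\tag{S6}$$

## S3 Construction of the weights

### Tame weights

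Call a triple $f$ of functions of age *dominated* if $|f_k(t)|$ and the total variation of $f_k$ on $(0,t]$ are $\lesssim y_k(t)$. By (S1), $K^w$ is dominated for $w\in\mathcal W(M)$. In particular, $y$ is dominated.

Call a weight *tame* if it equals $w^0+f/y$, with $w^0$ in some $\mathcal W(M)$ and $f$ dominated. Division is componentwise, with $0/0=0$. A tame weight $w$ is bounded and has an approximation $w^{[n]}$ satisfying
$$w^{[n]}\in\mathcal W(O(\ell)),\qquad\|w^{[n]}-w\|^2+\sup_{\eta\in\mathcal E}|P\Psi(\eta,w^{[n]}-w)|\lesssim1/n.\tag{S7}$$
To see this, let $u(t)$ be $\bar y_k(t)$ plus the variations of $f_k$ and $y_k$ on $(0,t]$. Then $u$ is nondecreasing and $u\asymp y_k$. For $s<t$ with $u(s)>0$,
$$|(f_k/y_k)(t)-(f_k/y_k)(s)|\lesssim\{u(t)-u(s)\}/u(t)\le\log\{u(t)/u(s)\}.$$
Setting $f_k/y_k$ to zero on $\{u\le1/n\}$ gives (S7).

### Sources

A *source* is a triple $\sigma=(\rho,\pi,r)$ of functions of age, with values in $\mathbb R^3$, $\mathbb R^3$ and $\mathbb R$. It defines a vector measure and a functional:
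$$d\sigma=\rho\,dH_1+\pi H_1\,dF+(0,0,r)^Ty_3\,dH_3,\qquad\sigma(B)=\int B\cdot d\sigma.$$
We use two norms:
$$\|\sigma\|^2=\int|\rho|^2dH_1+\int|\pi|^2H_1dF+\int r^2y_3\,dH_3,$$
$$\|\sigma\|_\circ=\sup|\rho|+\sup|\pi|+\int_{t_*}^\tau|r|\,dH_3.$$
We set $r=0$ on $[0,t_*]$. A source is *tame* if both norms are finite and $\rho$ has bounded variation.

Collecting terms by the age at which $B$ is evaluated gives
$$\mathcal L_w(\delta)=\int K^w\cdot dB+\sigma^w(B)+\alpha_w\cdot a.\tag{S8}$$
If $E^*$ denotes population expectation divided by $\Pr(T_2>R)$, the components of $\sigma^w$ are
$$\rho^w(v)=E\{I(v\le R<V)\,w_1\partial_1g_1(v)\}+E^*\!\int_v^\tau I(R<t\le C)\,(w_3\partial_1g_3)(t,v,Z)\,p(t,v|Z)\,dH_3(t),$$
$$\pi^w(u)=\frac{E^*\{p_0(u|Z)\int_0^uw_1\partial_2g_1\,dH_1\mid R=u\}}{H_1(u)},\qquad r^w(t)=\frac{E\{Y_3(t)w_3\partial_2g_3\}}{y_3(t)}.$$
By Cauchy–Schwarz,
$$\|\sigma^w\|^2+|\alpha_w|^2+\sum_k\int(K_k^w)^2\,dH_k/y_k\lesssim\|w\|^2.\tag{S9}$$
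For a weight $\kappa$ depending on age only, the formulas give
$$\|\sigma^\kappa\|_\circ\lesssim\sup|\kappa_1|+\int_{t_*}^\tau|\kappa_3|\,dH_3.\tag{S10}$$
The total variation of $\rho^\kappa$ has the same bound, with the variation of $\kappa_1$ added. For $w\in\mathcal W(M)$, the integrands defining $\rho^w$ have uniformly bounded variation in $v$. Consequently, tame weights have tame sources. In Setting A, $\sigma^\iota$ is tame as well.

**Lemma S1.** *Given finitely many ages in $(t_*,\tau]$, there is a partition $0=t_0<t_1<\dots<t_N=\tau$ containing them, with $t_1>t_*$, for which the following holds. Put $\beta(\delta)=(a,B(t_1),\dots,B(t_N))$. For every tame source $\sigma$ there are a tame weight $\mathcal T\sigma$ and a vector $\alpha$ such that*
$$\mathcal L_{\mathcal T\sigma}(\delta)=\sigma(B)+\alpha\cdot\beta(\delta)\quad\text{for every direction},\qquad\|\mathcal T\sigma\|+|\alpha|\lesssim\|\sigma\|.$$
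*The tameness constants of $\mathcal T\sigma$ are bounded in terms of those of $\sigma$.*

*Proof.* We first remove $\rho$ from the first cell in Setting C.

Fix $v\le t_*$ and a unit vector $x\in\mathbb R^4$. By Assumption 6, the variable $I(R<V)(1,\partial_1g_1(v)^T)x$ has nonzero integral over some box in $(R,Z)$ on which $R$ is bounded below by a number exceeding $t_*$. By continuity and compactness, there are $t^\dagger>t_*$ and a finite vector $f(R,Z)$ of box indicators, vanishing for $R\le t^\dagger$, such that
$$\Gamma(v)=E\{I(R<V)\,f(R,Z)\,(1,\partial_1g_1(v)^T)\}$$
has rank four on $[0,t^\dagger]$. This matrix is Lipschitz in $v$.

Let $\Phi$ consist of the last three entries of $(\Gamma^T\Gamma)^{-1}\Gamma^Tf$. For $t_1\le t^\dagger$, put
$$w'=\big(I(t\le t_1)\,\rho(t)\cdot\Phi(t,R,Z),\,0,\,0\big).$$
Then $K^{w'}=0$ and $\rho^{w'}=\rho I_{[0,t_1]}$. In Settings A and B put $w'=0$. In every setting, let $\sigma'=\sigma-\sigma^{w'}$. With constants independent of the partition,
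$$\|w'\|+\|\sigma'\|\lesssim\|\sigma\|,\qquad\|\sigma'\|_\circ\lesssim\|\sigma\|_\circ.$$

Next put $K(t)=-\int_{t_{j-1}}^td\sigma'$ on the cell $(t_{j-1},t_j]$, and $\kappa=K/y$. The function $K$ vanishes on $[0,t_*]$, so $K^\kappa=K$. Integrating by parts on each cell in (S8),
$$\mathcal L_{w'+\kappa}(\delta)=\sigma(B)+\sigma^\kappa(B)+\alpha\cdot\beta(\delta),\qquad|\alpha|\lesssim\|\sigma\|.\tag{S11}$$
We choose the partition to make the linear map $\mathcal R:\sigma\mapsto\sigma^\kappa$ a contraction in both norms.

Let $d\nu=dH_1+H_1dF+y_3dH_3$, omitting the term $dH_1$ on the first cell in Setting C. This measure has no atoms and vanishes on $[0,t_*]$. Put $\zeta(t)=\nu(t_{j-1},t]/y_3(t)$ on cell $j$.

By (S1), $\zeta$ is bounded on the first cell, uniformly in $t_1$. On $[t_1,\tau]$, the function $y_3$ is bounded away from zero. Given $\epsilon>0$, choose $t_1$ close to $t_*$ and then refine the other cells. This makes $\int\zeta\,dt$, $\sup\zeta y_3$, and the length of each cell's intersection with $(t_*,\tau]$ at most $\epsilon$.

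On cell $j$, Cauchy–Schwarz and (S1) give
$$|K|^2\lesssim\|\sigma\|^2\zeta y_3,\qquad|K_k|\lesssim y_3\Big\{\|\sigma\|_\circ\zeta+I(k=3)\int_{t_{j-1}}^{t_j}|r'|\,dH_3\Big\},$$
where $r'$ is the last component of $\sigma'$. Since $y_3\lesssim y_k$ and $y_1\asymp1$,
$$\|\kappa\|^2\lesssim\epsilon\|\sigma\|^2,\qquad\sup|\kappa_1|+\int_{t_*}^\tau|\kappa_3|\,dH_3\lesssim\epsilon\|\sigma\|_\circ.$$
By (S9) and (S10), both operator norms of $\mathcal R$ are at most $1/2$ for small $\epsilon$.

Put $\tilde\sigma=\sum_{i\ge0}(-\mathcal R)^i\sigma$, and let $\mathcal T\sigma$ be the weight $w'+\kappa$ constructed from $\tilde\sigma$. Since $\tilde\sigma+\mathcal R\tilde\sigma=\sigma$, equation (S11) gives the required identity, and the norm bounds follow.

It remains to check tameness. Because $\|\tilde\sigma\|_\circ<\infty$, the associated $K$ is dominated. Hence $\kappa$ and $\mathcal R\tilde\sigma$ are tame. So is $\tilde\sigma=\sigma-\mathcal R\tilde\sigma$, and therefore $w'$ lies in some $\mathcal W(M)$. Each bound depends only on the tameness constants of $\sigma$. ∎

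We fix this partition from now on.

**Lemma S2.** *Let $\chi$ be a coordinate of $\beta$, with efficient weight $w^*$. For every $\epsilon>0$ there are a tame weight $w$ and a number $\lambda$, zero outside Setting A, such that*
$$\mathcal L_{w+\lambda\iota}(\delta)=\chi(\delta)\quad\text{for every direction},\qquad\|w+\lambda\iota-w^*\|<\epsilon.$$

*Proof.* Write $\sigma^*=(\rho^*,\pi^*,r^*)=\sigma^{w^*}$. Write also $\chi(0,B)=\int\chi_t\cdot dB(t)$, where $\chi_t$ is constant on cells. Put
$$\tilde K(t)=\chi_t-\int_t^\tau d\sigma^*=K^0(t)+\int_0^td\sigma^*,$$
which defines a function $K^0$ constant on cells. By Fubini's theorem, and (S4) with $B=0$, every direction satisfies
$$\chi(\delta)=\int\tilde K\cdot dB+\sigma^*(B)+\alpha_{w^*}\cdot a.\tag{S12}$$

Comparing with (S4) and (S8) gives $\int(\tilde K-K^{w^*})\cdot dB=0$ for admissible $B$. Hence $\tilde K_k=K_k^{w^*}$ on $\{y_k>0\}$, almost everywhere with respect to $H_k$. By (S9),
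$$\int_{y_k>0}\tilde K_k^2\,dH_k/y_k<\infty.\tag{S13}$$
Also $\tilde K_k=0$ on any initial interval where $y_k=0$, except for $k=3$ in Setting A.

**Approximating $\tilde K$.** We claim that there is a tame source $\sigma'$ such that $K'=K^0+\int_0^\cdot d\sigma'$ has the following properties. First,
$$\|\sigma'-\sigma^*\|^2+\sum_k\int_{y_k>0}(K_k'-\tilde K_k)^2\,dH_k/y_k\tag{S14}$$
is arbitrarily small. Second, $K'-\lambda(0,0,1)^T$ is dominated for some $\lambda$, which is zero outside Setting A.

The integral of a source over $[0,t]$ is $O(\|\sigma\|y_3(t)^{1/2})$, provided that its $\rho$ part is omitted in Setting C. If the source is bounded, the same integral is dominated. These parts of $\sigma^*$ can therefore be approximated by step functions.

In Setting A this proves the claim, with $\lambda$ the value of $K_3^0$ on the first cell. In Setting B that value is zero. This follows from $\tilde K_3=0$ on $(0,t_*)$ when $t_*>0$, and from (S13) and $J=\infty$ when $t_*=0$.

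In Setting C we must still approximate $\rho^*$. Step functions suffice for $k=1$, since $y_1\asymp1$. For $k=2,3$, let $[0,s_k]$ be the interval on which $y_k=0$. Then $s_k\ge c_L>0$. Put $\Xi(t)=\int_0^t\rho_k^*\,dH_1$. Since $\tilde K_k=0$ on $(0,s_k]$, we have $K_k^0=0$ on the first cell and $\Xi=0$ on $[0,s_k]$. By (S13), $\int\Xi^2dH_k/y_k<\infty$.

For $u>0$, the soft-thresholded function
$$\operatorname{sign}(\Xi)(|\Xi|-u)_+=\int_0^\cdot\rho_k^*\,I(|\Xi|>u)\,dH_1$$
vanishes on $[0,s']$ for some $s'>s_k$. The density $\rho_k^*$ vanishes $H_1$-almost everywhere on $\{\Xi=0\}$. By dominated convergence, this replacement contributes $o(1)$ to (S14) as $u\downarrow0$. Now approximate the thresholded density by step functions vanishing on $[0,s']$. Since $y_k$ is bounded away from zero after $s'$, the claim follows.

**Restoring the exact identity.** Finite combinations of box indicators are dense in the norm (S2). Choose such a weight $w^0$ close to $w^*$, and put
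$$w^1=w^0+(K'-K^{w^0})/y.$$
This is a tame weight plus $\lambda\iota$, and $K^{w^1}=K'$. By (S9) and (S14), it is arbitrarily close to $w^*$.

Subtracting (S12) from (S8) and integrating by parts,
$$\mathcal L_{w^1}(\delta)-\chi(\delta)=(\sigma^{w^1}-\sigma')(B)+\alpha\cdot\beta(\delta).$$
Here $\alpha$ is arbitrarily small, and $\sigma^{w^1}-\sigma'$ is tame with arbitrarily small norm $\|\cdot\|$. By Lemma S1, the weight $w^2=w^1-\mathcal T(\sigma^{w^1}-\sigma')$ is still close to $w^*$. It satisfies $\mathcal L_{w^2}=\chi+\alpha'\cdot\beta$ with $\alpha'$ small.

Do this for every coordinate of $\beta$. The resulting vector of functionals is $(I+\Delta)\beta$, with the matrix $\Delta$ arbitrarily small. Multiplying the vector of weights by $(I+\Delta)^{-1}$ completes the proof. ∎

## S4 Empirical processes and the set $\mathcal C$

Let $\bar{\mathcal E}$ enlarge $\mathcal E$ by allowing all nondecreasing cumulative hazards with values in $[0,L\tau]$, with the left-limit convention of (6).

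**Lemma S3.** *(a) Consider the functions $\Psi(\eta,w)$, $\int w_ke^{-g_k(\eta)}dN_k$ and $\sum_k\int w_k^2dN_k$, the summands in (5), and differences of such functions, indexed by $\eta\in\mathcal E$ and $w\in\mathcal W(1)$. For the second of these, $\eta$ may range over $\bar{\mathcal E}$. Over these classes, $\sup|(P_n-P)f|=O_p(n^{-1/2})$. For each $c>0$ there is $c'>0$ such that the supremum over $\{Pf^2\le n^{-c}\}$ is $O_p(n^{-1/2-c'})$.*

*(b) In Setting A, put $dM_k=e^{-g_k}dN_k-Y_kdH_k$. Uniformly in $t$,*
$$D_{nk}(\eta^o,t)=P_n\int_0^tdM_k/y_k+o_p(n^{-1/2}).$$

*(c) In Setting A, for some $c>0$, uniformly in $t$ and $\eta=\eta^o+\delta\in\bar{\mathcal E}$,*
$$D_{nk}(\eta,t)-D_{nk}(\eta^o,t)-D_k(\eta,t)=O_p(n^{-c})(|\delta|_\infty+n^{-1/2}).$$

*Proof.* (a) The closed symmetric convex hull of a VC class of indicators has uniform $L_2$ entropy $O(\epsilon^{-2+2c})$ for some $c>0$. Bounded monotone functions have entropy $O(\epsilon^{-1})$ (van der Vaart and Wellner, 1996, Theorems 2.6.9 and 2.7.5).

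Each $N_k$ jumps at most once, and $g_k$ is Lipschitz in its arguments. The integral $\int w_kY_kdH_k$ is Lipschitz in $H_k$ for the uniform norm, by integration by parts. It is also Lipschitz in $w_k$ for $L_2(Q\otimes dt)$, for every probability $Q$. All the stated classes are thus bounded and have uniform entropy $O(\epsilon^{-2+2c})$. This gives the first assertion.

For such classes, Theorem 2.1 of van der Vaart and Wellner (2011) yields
$$E\sup_{Pf^2\le r^2}\sqrt n\,|(P_n-P)f|\lesssim r^c+r^{2c-2}n^{-1/2}.$$
The second assertion follows, after increasing $r$ to $n^{-1/4}$ if necessary.

(b) We have
$$D_{nk}(\eta^o,t)=\int_0^t\hat y_k^{-1}P_ndM_k-\int_0^tI(\hat y_k=0)\,dH_k.$$
The last term has expectation $\lesssim n^{-1}\int dH_k/y_k=O(n^{-1})$. Replacing $\hat y_k$ by $y_k$ in the first term leaves a martingale with second moment
$$\lesssim n^{-1}\int E\{(\hat y_k^{-1}-y_k^{-1})^2\hat y_k;\ \hat y_k>0\}\,dH_k.$$
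The binomial inequality $E(1/\hat y_k;\hat y_k>0)\le2/y_k$ bounds the integrand by $6/y_k$. The integrand tends to zero pointwise. Dominated convergence and Doob's inequality give (b).

(c) With $f=e^{-g_k(\eta)}-e^{-g_k}=O(|\delta|_\infty)$, the expression equals
$$\int_0^tP_n(f\,dN_k)/\hat y_k-\int_0^tP(f\,dN_k)/y_k.$$
For $k=3$, choose $s$ with $H_1(s)=n^{-c}$. For $k=1,2$, take $s=0$. Since $H_3(s)\le JH_1(s)$, the ages below $s$ contribute $O_p(n^{-c})|\delta|_\infty$.

Above $s$, replacing $\hat y_k$ by $y_k$ costs $O_p(n^{2c-1/2})|\delta|_\infty$. What remains is an empirical process with weight $I_{(s,t]}/y_k\in\mathcal W(O(n^{2c}))$. By (a), it is always $O_p(n^{2c-1/2})$, which suffices when $|\delta|_\infty>n^{-1/4}$. Otherwise it is $O_p(n^{2c-1/2-c'})$, with $c'$ independent of $c$. Take $c$ small. ∎

**Lemma S4.** *(a) For each $\delta\in\mathcal K$, including zero, $\Pr(\eta^o+n^{-1/2}\delta\in\mathcal C)\to1$. In Setting A, the same holds for the directions $\delta_n$ given by $a=0$ and $B(t)=(0,0,n^{1/4}t\wedge1)$.*

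*(b) With probability tending to one, all $\eta=\eta^o+\delta\in\mathcal C$ satisfy*
$$d(\delta)^2\lesssim n^{-1/2}\ell^{-3},\tag{S15}$$
$$\sup|B_1|+\sup_{w\in\mathcal W(1)}P\{\Psi(\eta,w)-\Psi(\eta^o,w)\}^2\le n^{-c}.\tag{S16}$$
*In Setting A they also satisfy $|\delta|_\infty\lesssim n^{-1/2}\ell^2$.*

*Proof.* (a) These parameters belong to $\mathcal E$ for large $n$. By Lemma S3(a) and (S5), uniformly over $\mathcal W(1)$,
$$P_n\Psi(\eta^o+n^{-1/2}\delta,w)=P_n\Psi(\eta^o,w)-n^{-1/2}\mathcal L_w(\delta)+O_p(n^{-1/2-c}).$$
Moreover, $|\mathcal L_w(\delta)|\lesssim\|w\|+n^{-1/4}$. For fixed $\delta$ this follows from (S3). For $\delta_n$ it follows from $|K_3^w(t)|\le y_3(t)\lesssim t$. This proves (3).

The weights tested in (4) have $\|w\|^2\lesssim n^{-1/4}$ with probability tending to one. The local bound in Lemma S3(a) therefore proves (4). Parts (b) and (c) of that lemma give the additional constraint in Setting A.

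(b) All bounds below hold uniformly on $\mathcal C$, with probability tending to one.

**Consistency.** By (3),
$$\sup_{w\in\mathcal W(1)}|P\Psi(\eta,w)|\le2n^{-1/2}\ell.\tag{S17}$$
The set $\mathcal E$ is compact in the uniform norm, and $P\Psi(\cdot,w)$ is continuous on it. Any limit of parameters satisfying (S17) has zero residual mean for every box. It therefore has the true functions $Y_kh_ke^{g_k}$. In Setting A, the constraint on $D_{n3}(\eta,t_*)$ also forces its $H_3$ to vanish at $t_*$. Assumption 4 now gives $|\delta|_{\mathcal I}\to0$, and hence $d(\delta)\to0$.

**A first rate in Setting A.** Lemma S3 gives
$$\sup_t|D_k(\eta,t)|\lesssim n^{-1/2}\ell+o(1)|\delta|_\infty.$$
At age $t$, each $g_k$ involves $H$ only at ages up to $t$. Gronwall's inequality yields $|\delta|_\infty\lesssim|a|+n^{-1/2}\ell\to0$. Apply Lemma S2 to the coordinates of $a$, and use (S5)–(S7) and (S17). This gives
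$$|a|\lesssim n^{-1/2}\ell^2+o(1)|\delta|_\infty+|\delta|_\infty^2.$$
Thus $|\delta|_\infty\lesssim n^{-1/2}\ell^2$, which implies (S15).

**A first rate in Settings B and C.** Lemma S2, (S5), (S7) and (S17) give
$$|\beta(\delta)|\lesssim n^{-1/2}\ell^2+d(\delta)^2.$$
The sources $\sigma_B=(B,B,B_3)$ are uniformly tame, and $\sigma_B(B)=\|\sigma_B\|^2=d(\delta)^2-|a|^2$. Put $w_B=\mathcal T\sigma_B$. By Lemma S1 and the second bound in (S5),
$$\|\sigma_B\|^2\le|P\Psi(\eta,w_B)|+O\{\|\sigma_B\|\,|\beta(\delta)|\}+o(1)d(\delta)^2.$$
Combining these inequalities,
$$d(\delta)^2\lesssim|P\Psi(\eta,w_B)|+\ell^4/n\lesssim n^{-1/2}\ell^2.\tag{S18}$$

**Proof of (S16).** In all settings, the $dN_k$ terms contribute $O\{d(\delta)^2\}$. For the other terms, let $s=\sup\{t:\bar y_k(t)\le n^{-1/20}\}$, with $s=0$ if this set is empty. The weight with $k$th component $I_{(s,t]}/y_k$ belongs to $\mathcal W(O(n^{1/10}))$. Its residual mean is
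$$-\{B_k(t)-B_k(s)\}+O\{n^{1/20}d(\delta)\}.$$
By (S17) and the first rate, $\sup_{t>s}|B_k(t)-B_k(s)|\le n^{-1/6}$ for large $n$.

Integration by parts now bounds $\int_s^\tau w_kY_kdB_k$ by $O(n^{-1/6})$ for $w\in\mathcal W(1)$. The integral before $s$ is bounded, and is nonzero with probability at most $n^{-1/20}$. For $k=1$ we eventually have $s=0$. This proves (S16).

**Proof of (S15) in Settings B and C.** By (S7) and (S18), $\|w_B^{[n]}\|^2\lesssim n^{-1/2}\ell^2$. After division by a constant multiple of $\ell$, this weight is among those tested in (4). Apply (4) to both $\eta$ and $\eta^o$. Then (S16) and Lemma S3(a) give $|P\Psi(\eta,w_B)|\lesssim n^{-1/2}\ell^{-3}$. Insert this in the first inequality of (S18). ∎

## S5 Proof of Theorems 1 and 3

Fix a coordinate $\chi$. For $\eta=\eta^o+\delta$, put
$$\operatorname{bias}(\eta,w,\lambda)=\chi(\delta)+P\Psi(\eta,w)+\lambda D_3(\eta,\tau).$$
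By Lemmas S3 and S4, uniformly over $\eta\in\mathcal C$, $w\in\mathcal W(\ell^2)$ and $|\lambda|\le\ell^2$,
$$U_n(\eta,w,\lambda)-U_n(\eta^o,w,\lambda)=\operatorname{bias}(\eta,w,\lambda)+O_p(n^{-1/2-c}).\tag{S19}$$
This holds whichever half of the sample is used to compute $U_n$.

**The estimated norm.** Lemma S3(a), (S2), (S15) and (S16) give $\sup_{\mathcal W(1)}|\hat\sigma^2(w)-\|w\|^2|=O_p(n^{-c})$. We claim that, uniformly over the pairs in (S19),
$$\hat\sigma(w+\lambda\hat\iota)=\|w+\lambda\iota\|+o_p(1)(1+|\lambda|).\tag{S20}$$
Only Setting A needs an argument. For $s>t_*$, the weight $\iota I(t>s)$ belongs to a fixed $\mathcal W(M)$, and $\hat\iota\to\iota$ uniformly on $(s,\tau]$. The binomial inequality gives
$$E\,P_n\int_0^s\hat y_3^{-2}dN_3+\|\iota I(t\le s)\|^2\lesssim\int_0^sdH_3/y_3.$$
The right side tends to zero as $s\downarrow t_*$. The triangle inequality proves (S20).

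**An upper bound for the selected weight.** Take $(w,\lambda)$ from Lemma S2. By (S5)–(S7) and Lemma S4(b), the bias of $(w^{[n]},\lambda)$ is $O(n^{-1/2}\ell^{-3})$ on $\mathcal C$. By (S19), this pair is feasible in Step 2 with probability tending to one.

Write $\hat v=\hat w+\hat\lambda\iota$. Since $\epsilon$ in Lemma S2 is arbitrary, minimality and (S20) imply
$$\|\hat v\|\le\|w^*\|+o_p(1)(1+|\hat\lambda|).\tag{S21}$$

**Convergence of the selected weight.** Apply the constraint of Step 2 to $\eta^o$ and $\eta^o+n^{-1/2}\delta$, with $\delta$ as in Lemma S4(a). By (S19), (S5) and (S6),
$$\mathcal L_{\hat v}(\delta)=\chi(\delta)+o_p(1).\tag{S22}$$
In Setting A, $\chi(\delta_n)$ is bounded and
$$\mathcal L_{\hat v}(\delta_n)=\hat\lambda+O(\ell^2n^{-1/4}+\|\hat v\|).$$
Together with (S21), this gives $\hat\lambda=O_p(1)$. In every setting, therefore, $\|\hat v\|\le\|w^*\|+o_p(1)$.

By linearity, (S22) extends to each admissible $\delta$. By (S3) and (S4), it says that $\langle\hat v-w^*,S\delta\rangle\to0$ in probability. Since $w^*$ is a limit of weights $S\delta$, we obtain $\langle\hat v,w^*\rangle\to\|w^*\|^2$. With the upper bound on $\|\hat v\|$, this gives
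$$\|\hat v-w^*\|=o_p(1).\tag{S23}$$

**The expansion.** Both $\eta^o$ and $\bar\eta$ lie in $\mathcal C$ with probability tending to one. Step 2 and (S19) then give $\operatorname{bias}(\bar\eta,\hat w,\hat\lambda)=o_p(n^{-1/2})$.

Let $P_n'$ average over the second half. By (S19) for that half, Lemma S3(b) and $\hat\lambda=O_p(1)$, the result of Step 3 is
$$\chi^o+P_n'\Psi(\eta^o,\hat v)+o_p(n^{-1/2}).$$
Given the first half, $P_n'\Psi(\eta^o,\hat v-w^*)$ has mean zero and variance $O(\|\hat v-w^*\|^2/n)$. By (S23) we may replace $\hat v$ by $w^*$. Averaging over the two splits proves the expansion.

Finally, (S20) also applies to sums and differences of selected weights. With (S23) and polarization, it proves consistency of $\hat\Sigma$. ∎

## S6 Proof of Theorem 2

(a) With probability tending to one, $\hat\mu\in\Theta$. Put $\tilde\eta=(\hat\mu,\tilde H\wedge L\tau)\in\bar{\mathcal E}$, $a=\hat\mu-\mu^o$ and $B=\tilde H-H$. Lemma S3(c), applied to the whole sample, turns (6) into
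$$B_k(t)=D_{nk}(\eta^o,t)+\int_0^t\frac{E[Y_k\{e^{g_k-g_k(\tilde\eta)}-1\}]}{y_k}\,dH_k+o_p(|a|+\sup|B|+n^{-1/2}).$$
Here $\tilde\eta$ is held fixed in the expectation. Gronwall's inequality gives $\sup|B|=O_p(n^{-1/2})$, so the truncation at $L\tau$ is inactive with probability tending to one. Taylor expansion now yields, uniformly in $t$,
$$B_k(t)+\int_0^t\frac{E\{Y_kG_k(a,B)\}}{y_k}\,dH_k=D_{nk}(\eta^o,t)+o_p(n^{-1/2}).$$

The part of the integral that is linear in $B$ is an operator $\mathcal V$ with $|\mathcal VB(t)|\lesssim\int_0^t\sup_{v\le u}|B(v)|\,du$. Its $j$th power has norm at most $M^j/j!$ for some $M$. Thus $I+\mathcal V$ has a bounded inverse in the uniform norm.

By Lemma S3(b) and Theorem 1, the leading terms of $D_{nk}(\eta^o,\cdot)$ and $a$ are averages of i.i.d. square-integrable martingales and their terminal values. Their predictable variations are continuous. The martingale central limit theorem gives joint convergence to a continuous Gaussian limit. The continuous mapping theorem completes the proof.

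(b) We find a direction with $dB_3=b\,dH_3$, all other components zero, $\sup|B_3|=3M$ and $\|S\delta\|$ arbitrarily small.

If $H_3(t_*)>0$, choose such a $B_3$ supported in $[0,t_*]$. Since $H_1(t_*)=0$, its score is zero.

Otherwise $\int dH_3/y_3$ diverges immediately to the right of $t_*$. Given $\epsilon>0$, choose $t_*<s_1<s_2<s_3<t_*+\epsilon$ with
$$\int_{s_1}^{s_2}dH_3/y_3=\int_{s_2}^{s_3}dH_3/y_3=1/\epsilon.$$
Put $b=3M\epsilon\{I_{(s_1,s_2]}-I_{(s_2,s_3]}\}/y_3$, which is bounded. Then $B_3$ rises to $3M$ and vanishes outside $(s_1,s_3)$. Hence
$$\|S\delta\|^2\lesssim\int b^2y_3\,dH_3+d(\delta)^2\lesssim M^2\epsilon.$$

The squared Hellinger distance between the laws of one observation under $\eta^o$ and $\eta_n$ is $\{\|S\delta\|^2/4+o(1)\}/n$. For small $\epsilon$, the total variation distance between the two sample laws is therefore eventually below $1/3$. An estimator cannot be within $Mn^{-1/2}$ of both cumulative hazards. Its two error probabilities thus sum to at least $2/3$. ∎

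## S7 Proof of Theorem 4

Assumption 3 is immediate. Put $\vartheta=\theta/(1+\theta)$. For $v\le t$, write $x=H(v)$, $u=H_3(t)$ and
$$E_1=\exp\{\theta(x_1e_1+x_2e_2)\},\quad E_2=\exp(\vartheta ue_3),\quad E_3=\exp(\vartheta x_3e_3),\quad\bar E=E_1+E_2-E_3.$$
Lemma 1 gives
$$p=e_1E_1\bar E^{-1/\vartheta},\qquad e^{-g_3}=e_3^{-1}(1+e^{f_1}-e^{f_2}),\tag{S24}$$
where $f_1=\theta(x_1e_1+x_2e_2)-\vartheta ue_3$ and $f_2=\vartheta(x_3-u)e_3$.

We use Borel's theorem in the following form (Yang and Yi, 2003, Chapter 1). Suppose $\sum_jP_je^{f_j}=0$, where the $P_j$ are entire functions of finite order, and the $f_j$ are entire with transcendental pairwise differences. Then every $P_j$ vanishes.

This applies to identities on a ball in $z$ when the $P_j$ are exponential polynomials and the $f_j$ are distinct finite linear combinations of functions $\exp(\gamma^Tz)$ with $\gamma\ne0$. Indeed, continue the identity analytically and restrict it to generic lines through the origin. By (ii) and continuity, almost-sure identities in $Z$ hold throughout the ball.

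**Assumption 4.** Let $\tilde\eta$ be a parameter as in that assumption. The Cox hazards after recruitment identify $\gamma_1$, $\gamma_2$, and the increments of $H_1$ and $H_2$ after $c_L$.

For $H_1\otimes H_3$-almost every $(v,t)$ with $t>v\vee t_*$, we have $x_1>0$, $u>x_3$, and
$$e^{-g_3}=\{h_3(t)/\tilde h_3(t)\}\,e^{-\tilde g_3}$$
as functions of $z$. By (i), the exponents $0,f_1,f_2$ are distinct. Borel's theorem shows that the three terms of (S24) on the two sides match one to one, after constants in the exponents are absorbed into the coefficients.

The terms with exponent zero give $\tilde\gamma_3=\gamma_3$ and $\tilde h_3(t)=h_3(t)$. The other two terms are distinguished by their signs. They identify
$$\theta H_1(v),\qquad\theta H_2(v),\qquad\vartheta H_3(v),\qquad\vartheta H_3(t).$$
Also $\tilde h_3=0$ almost everywhere after $t_*$ where $h_3=0$. So $\tilde H_3-H_3$ is constant on $[t_*,\tau]$.

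By (iii), $H_3$ increases on that interval. Therefore $\tilde\vartheta=\vartheta$, and $\tilde H_3=H_3$ there. Finally, $H(v)$ is identified for $H_1$-almost every $v\le t_*$ and, by (iii), for some $v>t_*$. Continuity and the identified increments give equality on $\mathcal I$.

**Assumption 5.** Suppose $\|S\delta\|\le1$. It suffices to bound $a$ and $\sup_{[s,\tau]}|B|$ for each $s>t_*$ sufficiently close to $t_*$. The terms $k=1,2$ in (S3), with (ii) and (iii), bound the changes $a_1,a_2$ in $\gamma_1,\gamma_2$. They also bound $\int_s^\tau b_k^2dH_k$ for $k=1,2$.

Let $a_3$, $\dot\theta$ and $\dot\vartheta$ be the changes in $\gamma_3$, $\theta$ and $\vartheta$. Put
$$q_k=\dot\theta H_k(v)+\theta B_k(v)\quad(k=1,2),$$
$$q_3=\dot\vartheta H_3(v)+\vartheta B_3(v),\qquad q_4=\dot\vartheta H_3(t)+\vartheta B_3(t).$$
Apart from bounded terms involving $a_1$ and $a_2$, the function $e_3e^{-g_3}(b_3+G_3\delta)$ equals
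$$(b_3+a_3^Tz)(1+e^{f_1}-e^{f_2})-\dot f_1e^{f_1}+\dot f_2e^{f_2},\tag{S25}$$
where
$$\dot f_1=q_1e_1+q_2e_2-(q_4+\vartheta u\,a_3^Tz)e_3,\qquad\dot f_2=\{q_3-q_4+\vartheta(x_3-u)a_3^Tz\}e_3.$$

If $x_1>0$, then $f_1$ differs from both $0$ and $f_2$. Vanishing of (S25) thus forces $b_3+a_3^Tz=\dot f_1$. By (i), this gives $b_3=0$, $a_3=0$ and $q_1=q_2=q_4=0$, and then also $q_3=0$. So (S25) is an injective linear function of $(b_3,a_3,q)$.

By compactness, its squared $L_2$ norm over the ball is $\gtrsim b_3^2+|a_3|^2+|q|^2$, uniformly over $v\le t$ with $H_1(v)\ge H_1(s)/2$. Hence (S3) bounds
$$\iint_{t>s,\ v<t,\ H_1(v)\ge H_1(s)/2}(b_3^2+|a_3|^2+|q|^2)\,dH_1(v)\,dH_3(t).$$
This bounds $a_3$ and $\int_s^\tau(b_3^2+q_4^2)\,dH_3$. All three $B_k$ therefore have bounded oscillation on $[s,\tau]$.

It follows that $\dot\vartheta H_3(t)+\vartheta B_3(\tau)$ is bounded in $L_2(dH_3)$ on that interval. The functions $H_3$ and $1$ are linearly independent in this space. Thus $\dot\vartheta$, $\dot\theta$ and $B_3$ are bounded. By (iii), the region of integration has positive mass on $v>s$ when $s$ is close to $t_*$. The terms $q_1$ and $q_2$ then bound $B_1$ and $B_2$ on $[s,\tau]$.

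**Assumption 6.** By (iii) and continuity of $F$, the event $\{t_*<R<V\}$ has positive probability. Take $t=R$ in (S24). The components of $\partial_1g_1$ are
$$e_k\{\theta-(1+\theta)E_1/\bar E\}\quad(k=1,2),\qquad e_3E_3/\bar E.$$
A singular covariance matrix would give, for some value of $R$ and some $(c_1,c_2,c_3)\ne0$, the identity in $z$
$$(c_1e_1+c_2e_2)\{\theta\bar E-(1+\theta)E_1\}+c_3e_3E_3=c_0\bar E.$$

If $u>x_3$, the coefficient of $E_2$ must vanish. Thus $\theta(c_1e_1+c_2e_2)=c_0$, so $c_0=c_1=c_2=0$, and then $c_3=0$.

If $u=x_3$, the identity becomes $(c_0+c_1e_1+c_2e_2)E_1=c_3e_3E_3$. Either the two exponents differ, or $E_1=E_3=1$. In both cases (i) forces all the coefficients to vanish. This contradiction completes the proof. ∎
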